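\documentclass[11pt,reqno]{amsart}
\usepackage[width=150mm,height=220mm,centering]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\theenumi}{\roman{enumi}}
\def\rmd{\mathrm d}
\def\bbR{\mathbb R}
\def\bbZ{\mathbb Z}
\def\bbC{\mathbb C}

\begin{document}
\title[Power lattices for Gabor phase retrieval]
{A Short Proof of the Classification of Power Lattices for Gabor Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Lu and Sun found all power lattices $a\mathbb Z^\nu\times b\mathbb Z^\nu$ on which the magnitude of the Gabor transform identifies each function in $L^2(\mathbb R)$ up to a unimodular factor. We give a short proof of their full classification. One local lemma, based on Rolle's theorem and Laplace's equation, yields uniqueness for every $0<\nu<1$ unless $\nu=1/2$ and $a^2/b^2$ is rational. In that remaining case the same lemma forces a corner in a subharmonic scaling limit. Uniqueness up to and including the sharp threshold then follows from the Phragm\'en--Lindel\"of principle and Carlson's theorem.
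\end{abstract}

\maketitle

\section{Introduction and main results}

This paper concerns the question of which power lattices allow a function to be recovered from samples of the magnitude of its Gabor transform. Chen, Lu and Sun \cite{CLS} answered it completely. Our purpose is to give a simpler proof of their answer.

The Gabor transform of $f\in L^2(\bbR)$ is
\[
 V_\varphi f(t,\omega)=\int_\bbR f(x)\varphi(x-t)e^{-2\pi ix\omega}\,\rmd x,
 \qquad \varphi(x)=e^{-\pi x^2}.
\]
Write $f\sim g$ if $f=cg$ for a constant $c$ of modulus one. In the terminology of \cite{CLS}, a set $\Lambda\subset\bbR^2$ \emph{does Gabor phase retrieval} if any $f,g\in L^2(\bbR)$ with $|V_\varphi f|=|V_\varphi g|$ on $\Lambda$ satisfy $f\sim g$. A \emph{power lattice} is a set $a\bbZ^\nu\times b\bbZ^\nu$, where $a,b,\nu>0$ and
\[
 \bbZ^\nu=\{\pm n^\nu:\ n=0,1,2,\ldots\}.
\]

Alaifari and Wellershoff \cite{AW} showed that no ordinary lattice does Gabor phase retrieval. Grohs and Liehr \cite{GL} proved that $a\bbZ^{1/2}\times b\bbZ^{1/2}$ does when $a$ and $b$ are small. Sets of finite density with this property were constructed in \cite{GLR}, and uniformly discrete ones in \cite{DGLT}. For power lattices the complete picture is given by the following two theorems.

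\begin{theorem}[{\cite[Theorem~1.1]{CLS}}]\label{thm:root}
Let $a,b>0$. The set $a\bbZ^{1/2}\times b\bbZ^{1/2}$ does Gabor phase retrieval whenever $a^2/b^2$ is irrational. If instead
\begin{equation}\label{eq:kappa}
 a^2=\kappa p,\qquad b^2=\kappa q,\qquad p,q\text{ coprime positive integers},
\end{equation}
then it does Gabor phase retrieval exactly when $\kappa\le1$.
\end{theorem}

\begin{theorem}[{\cite[Theorem~1.3]{CLS}}]\label{thm:power}
Let $a,b,\nu>0$ and $\nu\ne1/2$. The set $a\bbZ^\nu\times b\bbZ^\nu$ does Gabor phase retrieval exactly when $\nu<1$.
\end{theorem}

The proof in \cite{CLS}, the only earlier one that we know, uses different arguments for $\nu<1/2$, $\nu=1/2$ and $1/2<\nu<1$. We assume none of its results, but we keep several of its ideas. Studying the Wronskian on small zero-free disks comes from \cite[Lemmas~4.2 and~4.4]{CLS}. Subtracting the value at a sampling point to obtain an integer-valued phase, and applying Rolle's theorem to that phase, is done in \cite[Lemma~5.1]{CLS} for $1/2<\nu<1$. A scaling limit depending only on $xy$, the hyperbolas $x^2-y^2=d$, and division by a sine all appear in \cite[Lemma~4.7]{CLS}. The counterexamples are those of \cite{AW,CLS}. Subharmonic scaling limits are a standard tool \cite{Azarin}, and Eremenko \cite{Eremenko} used them to study meromorphic functions with few critical points.

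There are three simplifications. First, in Section~\ref{sec:power} a single local statement, Lemma~\ref{lem:local}, covers all $0<\nu<1$. Rolle's theorem, applied to arbitrarily high order along one row and one column, computes the derivatives of the phase at one point. Laplace's equation at that point forces both $\nu=1/2$ and $a^2/b^2\in\mathbb Q$. This replaces the five-point estimate, the comparison of neighboring points and the contour integral of \cite[Lemmas~4.3 and~4.4]{CLS}. It also replaces the iteration for harmonic functions in \cite[Section~5]{CLS} and the separate argument for $\nu<1/2$.

Second, in Section~\ref{sec:root} the growth bound needed in the rational case is read off from a corner of the scaling limit along the coordinate axes. No estimate of its total variation at infinity is required.

Third, separating even and odd parts turns the hyperbolas into straight lines with equally spaced sampling points, where Carlson's theorem applies. We therefore need neither Levin's sector theorem, nor the periodicity of a meromorphic quotient, nor the classification of extremal pairs.

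\section{Preliminaries}

This section states the classical results that we use and derives two lemmas from them. We write $D(z,r)$ for the open disk with center $z$ and radius $r$, $\rmd A$ for area measure, and $\partial=\frac12(\partial_x-i\partial_y)$. An entire function $f$ has \emph{finite quadratic type} if $|f(z)|\le Ce^{T|z|^2}$ for some $C,T>0$. If $f\not\equiv0$, Jensen's formula shows that it has $O(r^2)$ zeros in $D(0,r)$ as $r\to\infty$.

\subsection{The Bargmann transform}

The Fock space $F^2(\bbC)$ is the space of entire functions in $L^2(e^{-\pi|z|^2}\rmd A)$. The Bargmann transform $B$ maps $L^2(\bbR)$ unitarily onto it, and
\[
 |V_\varphi f(x,-y)|=2^{-1/4}e^{-\pi|z|^2/2}|Bf(z)|,\qquad z=x+iy.
\]
Polynomials are dense in $F^2(\bbC)$, and $|F(z)|\le\|F\|e^{\pi|z|^2/2}$; see \cite[Section~3.4]{Groechenig} for these facts. Hence every $F\in F^2(\bbC)$ satisfies
\begin{equation}\label{eq:fock}
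 F(z)=o\bigl(e^{\pi|z|^2/2}\bigr),\qquad z\to\infty.
\end{equation}
We call the points of
\[
 \Gamma=a\bbZ^\nu+ib\bbZ^\nu
\]
\emph{nodes}. The set $a\bbZ^\nu\times b\bbZ^\nu$ fails to do Gabor phase retrieval if and only if there are $F,G\in F^2(\bbC)$ with $F\not\sim G$ and $|F|=|G|$ on $\Gamma$. Since
\begin{equation}\label{eq:pair}
 |U+iV|^2-|U-iV|^2=4\Im(U\overline V),
\end{equation}
this happens whenever $U\overline V$ is real on $\Gamma$ for some linearly independent $U,V\in F^2(\bbC)$.

\subsection{Phragm\'en--Lindel\"of estimates}

\begin{proposition}[{Phragm\'en--Lindel\"of; \cite[\S7.3, Theorem~3]{Levin}}]\label{prop:PL}
Let $v$ be subharmonic in an angle of opening less than $\pi$, with $v(\zeta)\le C(1+|\zeta|)$. If $\limsup v\le0$ at every finite boundary point, then $v\le0$.
\end{proposition}

\begin{proposition}[{Carlson; \cite[\S9.2]{Boas}}]\label{prop:carlson}
Let $f$ be entire of exponential type, with $|f(iy)|\le Ce^{c|y|}$ for all $y\in\bbR$ and some $c<\pi$. If $f$ vanishes at $0,1,2,\ldots$, then $f\equiv0$.
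\end{proposition}

Part (i) of the next lemma is a form of \cite[Lemma~4.6]{CLS}. Part (ii) is classical and goes back to Valiron and P\'olya; see \cite[Chapter~9]{Boas}.

\begin{lemma}\label{lem:PL}
Write $\zeta=\xi+i\eta$.
\begin{enumerate}
\item If $v$ is subharmonic in $\xi>0$ and $v\le\pi(|\zeta|-|\eta|)$, then $v\le0$.
\item If $f$ is entire, $f(\zeta)=o(e^{\pi|\zeta|})$ as $\zeta\to\infty$, and $f=0$ on $\bbZ$, then $f\equiv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $0<\delta<1$. Since $|\zeta|-|\eta|\le\xi^2/|\zeta|$, we have $v-\pi\delta\xi\le0$ where $\xi\le\delta|\zeta|$. Proposition~\ref{prop:PL} gives the same inequality in the angle $\xi>\delta|\zeta|$. Let $\delta\to0$.

(ii) The function $g(\zeta)=f(\zeta)/\sin\pi\zeta$ is entire. Outside the disks $D(n,1/4)$, $n\in\bbZ$, we have $|\sin\pi\zeta|\ge ce^{\pi|\eta|}$ and hence $\log|g|\le C+\pi(|\zeta|-|\eta|)$. The maximum principle extends this bound to the disks, with a larger $C$. By (i), applied in the right and left half-planes, $g$ is bounded and thus constant. It tends to zero along the imaginary axis.
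\end{proof}

\subsection{Subharmonic scaling limits}

Convergence in $W^{1,1}_{\mathrm{loc}}$ means that the functions and their weak gradients converge in $L^1_{\mathrm{loc}}$.

\begin{proposition}[{\cite[Theorems~3.2.12 and~3.2.13]{Hormander}}]\label{prop:compact}
Let $u_j\not\equiv-\infty$ be subharmonic on $\bbC$ and locally uniformly bounded above. Unless $u_j\to-\infty$ locally uniformly, a subsequence converges in $W^{1,1}_{\mathrm{loc}}$ to a subharmonic function $u$.
\end{proposition}

The value $u(z)$ is the limit of the means of $u$ over $D(z,r)$ as $r\to0$. Thus a continuous upper bound for $u$ that holds almost everywhere holds everywhere. Also, the submean inequality for $u_j$ on $D(z_j,r)$ gives, along the subsequence,
\begin{equation}\label{eq:hartogs}
 \limsup_{j\to\infty}u_j(z_j)\le u(z)\qquad\text{whenever }z_j\to z.
\end{equation}

From now on $R$ tends to infinity along a sequence, whose index we suppress.

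\begin{lemma}\label{lem:scale}
Let $f\not\equiv0$ be entire with $|f(z)|\le Ce^{T|z|^2}$, and let $\rho=R^{-\varepsilon}$ for a fixed $\varepsilon>0$. After passing to a subsequence of $R$, the following hold.
\begin{enumerate}
\item The functions $R^{-2}\log|f(Rz)|$ converge in $W^{1,1}_{\mathrm{loc}}$ and almost everywhere to a subharmonic function $u_f$, with $u_f(z)\le T|z|^2$ and $u_f(0)=0$.
\item For almost every $z$, the numbers $\lambda_f=f'(Rz)/f(Rz)$ satisfy $\lambda_f/R\to2\partial u_f(z)$, and
\[
 f(Rz+w)=f(Rz)e^{\lambda_fw}(1+o(1))\qquad\text{uniformly for }|w|<\rho.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $f(c)\ne0$, the values of $R^{-2}\log|f(Rz)|$ at $z=c/R$ tend to zero. So Proposition~\ref{prop:compact} applies, and \eqref{eq:hartogs} gives $u_f(0)\ge0$. Along a further subsequence the functions and their gradients converge almost everywhere. This proves (i) and the first assertion of (ii).

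Let $\alpha$ run through the zeros of $f$, with multiplicity, and put
\[
 S(\zeta)=\sum_{|\alpha|\le R\log R}|\zeta-\alpha|^{-2}.
\]
If $l$ is the order of vanishing of $f$ at $0$, Hadamard's factorization gives
\[
 \Bigl(\frac{f'}f\Bigr)'(\zeta)=\mathrm{const}-\frac l{\zeta^2}
 +\sum_{\alpha\ne0}\Bigl(\frac1{\alpha^2}-\frac1{(\zeta-\alpha)^2}\Bigr).
\]
For $\zeta=O(R)$, the terms with $|\alpha|>R\log R$ are $O(R|\alpha|^{-3})$. The quadratic bound on the number of zeros therefore yields
\begin{equation}\label{eq:second}
 |(f'/f)'(\zeta)|\le S(\zeta)+O(\log R),\qquad \zeta=O(R).
\end{equation}
For each fixed $K$, integration in polar coordinates about each zero gives
\begin{align*}
 \int_{|z|<K}\min\{1,\rho S(Rz)\}\,\rmd A(z)
 &\le\frac1{R^2}\sum_{|\alpha|\le R\log R}\int_{|\zeta|<KR}
   \min\Bigl\{1,\frac\rho{|\zeta-\alpha|^2}\Bigr\}\,\rmd A(\zeta)\\
 &=O(\rho\log^3R).
\end{align*}
Hence $\rho S(Rz)\to0$ for almost every $z$, along a subsequence. For such $z$ and large $R$, every zero is at distance at least $\sqrt\rho\ge2\rho$ from $Rz$. On $D(Rz,\rho)$ we then have $f\ne0$ and $S\le4S(Rz)\le4/\rho$. By \eqref{eq:second}, $\log f$ differs there from its first-order Taylor polynomial at $Rz$ by $O(\rho)$.
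\end{proof}

\section{Power lattices below the linear scale}\label{sec:power}

In this section we prove Theorem~\ref{thm:power}, together with the local information needed for Theorem~\ref{thm:root}. For $0<\nu<1$, set
\[
 \beta=1/\nu>1,\qquad h=R^{1-\beta},\qquad \rho=\sqrt h.
\]
If $z$ lies on neither coordinate axis, the gaps between neighboring nodes in $D(Rz,\rho)$ are comparable to $h$, which is much smaller than $\rho$.

\begin{lemma}\label{lem:local}
Let $0<\nu<1$, and fix $z\in\bbC$ on neither coordinate axis. Suppose that for each large $R$ in a sequence there is a holomorphic function $Q$ on $D(Rz,\rho)$, real at the nodes, such that
\begin{equation}\label{eq:exp}
 Q'(\zeta)=Ae^{\lambda\zeta}(1+o(1))\qquad\text{uniformly on }D(Rz,\rho).
\end{equation}
Here $A\ne0$ and $\lambda$ are complex numbers depending on $R$, and $\lambda/R\to\mu\in\bbC$. Then $\nu=1/2$ and $a^2/b^2\in\mathbb Q$. Moreover, with $\kappa$ as in \eqref{eq:kappa},
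\[
 \mu=2\pi ikz/\kappa\qquad\text{for some }k\in\bbZ\setminus\{0\}.
\]
\end{lemma}

\begin{proof}
Throughout, $R$ is large and implied constants do not depend on $R$. Put
\[
 m(x)=|x/a|^\beta,\qquad n(y)=|y/b|^\beta.
\]
The nodes are the points $x+iy$ at which both numbers are integers. On the disk we have $|x|\asymp|y|\asymp R$, so
\begin{equation}\label{eq:m}
 |m'|\asymp h^{-1},\qquad m''\asymp(Rh)^{-1},\qquad m^{(j)}=O(R^{\beta-j}),
\end{equation}
and likewise for $n$. Let $z_0=x_0+iy_0$ be a node nearest to $Rz$.

\textit{Step 1.} We claim that, for some $c>0$,
\begin{equation}\label{eq:lower}
 |\lambda|\ge c/h=c/\rho^2.
\end{equation}
Otherwise $\lambda h\to0$ along a subsequence. Then $Q'=Q'(z_0)(1+o(1))$ on the segments joining $z_0$ to the next node on the right and to the next node above. The increments of $Q$ along both segments are real. So the argument of $Q'(z_0)\ne0$ tends to both $0$ and $\pi/2$ modulo $\pi$, which is impossible. Since $\lambda=O(R)$, \eqref{eq:lower} also shows that $\beta\le2$.

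\textit{Step 2.} We construct a harmonic function with integer values at the nodes. Let $z_*$ be a node nearest to $Rz-\rho\bar\lambda/(2|\lambda|)$. For $\zeta\in D(Rz,\rho/4)$ we have $|\zeta-z_*|\le\rho$ and
\[
 \Re\bigl(\lambda(\zeta-z_*)\bigr)\ge|\lambda|\rho/5\longrightarrow\infty.
\]
Consequently $e^{\lambda z_*}=o(e^{\lambda\zeta})$ and $\int_{[z_*,\zeta]}|e^{\lambda w}|\,|\rmd w|\le5|e^{\lambda\zeta}/\lambda|$. Integrating \eqref{eq:exp} along $[z_*,\zeta]$, we get
\[
 Q(\zeta)-Q(z_*)=\frac A\lambda e^{\lambda\zeta}(1+o(1))
 \qquad\text{uniformly on }D(Rz,\rho/4).
\]
Thus $\theta=\pi^{-1}\arg(Q-Q(z_*))$ has a harmonic branch on this disk, and it takes integer values at the nodes. The harmonic function $\pi\theta-\Im(\lambda\zeta)$ differs from a constant by $o(1)$. By the interior estimates for derivatives, on $D(Rz,\rho/8)$ we have
\begin{equation}\label{eq:theta}
 \pi(\theta_y+i\theta_x)=\lambda+O(\rho^{-1}),\qquad
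 |\partial_x^j\theta|+|\partial_y^j\theta|=O(\rho^{-j})\quad\text{for each }j\ge2.
\end{equation}
In particular, $\nabla\theta=O(R)$.

\textit{Step 3.} Write $X\simeq Y$ if $X-Y=O(R^{-M})$ for every $M$. We show that there are integers $s,t=O(Rh)$ such that
\begin{equation}\label{eq:jets}
 \partial_x^j\theta(z_0)\simeq s\,m^{(j)}(x_0),\qquad
 \partial_y^j\theta(z_0)\simeq t\,n^{(j)}(y_0),\qquad 1\le j\le4.
\end{equation}
On the row $y=y_0$ in $D(Rz,\rho/8)$, regard $\theta$ as a function of $m=m(x)$. By \eqref{eq:m} and \eqref{eq:theta},
\[
 \frac{\rmd\theta}{\rmd m}=O(Rh),\qquad
 \frac{\rmd^2\theta}{\rmd m^2}=\frac{\theta_{xx}}{(m')^2}-\frac{\theta_xm''}{(m')^3}
 =O(h^2\rho^{-2}+h^2)=o(1).
\]
The second differences of $\theta$ at consecutive nodes of the row are integers, so they vanish. Hence there is an integer $s=O(Rh)$ such that
\[
 \psi(x)=\theta(x+iy_0)-s\,m(x)
\]
has the same value at all these nodes.

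Fix $N\ge5$. Then $s\,m^{(N)}=O(R^{2-N})$, so $\psi^{(N)}=O(\rho^{-N})$. Let $I$ be the interval spanned by $N$ consecutive nodes of the row, starting at $x_0$. Its length is $O(h)$. By Rolle's theorem each of $\psi',\ldots,\psi^{(N-1)}$ has a zero in $I$. Integrating successively from these zeros gives
\[
 |\psi^{(j)}(x_0)|\le|I|^{N-j}\sup_I|\psi^{(N)}|=O(\rho^{N-2j}),\qquad1\le j\le4.
\]
Since $N$ is arbitrary, the first half of \eqref{eq:jets} follows. The column $x=x_0$ gives the second half.

\textit{Step 4.} From \eqref{eq:theta} and \eqref{eq:jets} we obtain
\begin{equation}\label{eq:lambda}
 \lambda=\pi\bigl(t\,n'(y_0)+is\,m'(x_0)\bigr)+O(\rho^{-1}).
\end{equation}
So $(s,t)\ne(0,0)$, by \eqref{eq:lower}. Put $\sigma=s\,m''(x_0)$ and $\tau=t\,n''(y_0)$. Since $\theta$ is harmonic, $\theta_{xx}=-\theta_{yy}$ and $\theta_{xxxx}=\theta_{yyyy}$. By \eqref{eq:jets}, these identities become
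\[
 \sigma+\tau\simeq0,\qquad
 (\beta-2)(\beta-3)\Bigl(\frac\sigma{x_0^2}-\frac\tau{y_0^2}\Bigr)\simeq0.
\]
If $\beta<2$, they give $\sigma(x_0^{-2}+y_0^{-2})\simeq0$, and hence $\sigma\simeq\tau\simeq0$. By \eqref{eq:m}, the integers $s$ and $t$ then both vanish, a contradiction.

Therefore $\beta=2$ and $s,t=O(1)$. Pass to a subsequence on which $(s,t)$ is constant. The relation $\sigma+\tau\simeq0$ now says that $s/a^2+t/b^2=0$. Thus $a^2/b^2$ is rational and, in the notation \eqref{eq:kappa}, $(s,t)=(kp,-kq)$ for a nonzero integer $k$. Finally, \eqref{eq:lambda} becomes $\lambda=2\pi ikz_0/\kappa+O(R^{1/2})$. Divide by $R$ and let $R\to\infty$.
\end{proof}

We apply this lemma to the logarithm of a quotient.

\begin{lemma}\label{lem:pair}
Let $0<\nu<1$. Suppose that $F\not\sim G$ are entire functions of finite quadratic type with $|F|=|G|$ on $\Gamma$. Then $\nu=1/2$ and $a^2/b^2\in\mathbb Q$.

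Moreover, $W=F'G-FG'\not\equiv0$. Along any sequence for which the conclusions of Lemma~\ref{lem:scale} hold for $F$, $G$ and $W$ with $\rho=\sqrt h$, we have $u_F=u_G$, and $H=u_F+u_G-u_W$ satisfies
\begin{equation}\label{eq:H}
 H(z)\ge0,\qquad \frac{\partial H(z)}z\in\frac{\pi i}\kappa(\bbZ\setminus\{0\})
 \qquad\text{for almost every }z.
\end{equation}
\end{lemma}

\begin{proof}
If $F$ and $G$ were linearly dependent, we could write $F=c_1E$ and $G=c_2E$ with $E\not\equiv0$ and $|c_1|\ne|c_2|$. Then $E$ would vanish on $\Gamma$. This is impossible, because the number of nodes in $D(0,r)$ is comparable to $r^{2/\nu}$. So $W\not\equiv0$. By Cauchy's estimate $W$ has finite quadratic type, and Lemma~\ref{lem:scale} can be applied successively to $F$, $G$ and $W$.

Let $z$ be any point off the axes at which the almost-everywhere assertions of that lemma hold for all three functions, with finite limits. On $D(Rz,\rho)$, a branch $Q$ of $i\log(F/G)$ is holomorphic and real at the nodes. Its derivative $Q'=iW/(FG)$ satisfies \eqref{eq:exp} with
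\[
 \lambda=\lambda_W-\lambda_F-\lambda_G,\qquad \mu=-2\partial H(z).
\]
Lemma~\ref{lem:local} gives $\nu=1/2$, $a^2/b^2\in\mathbb Q$, and the second part of \eqref{eq:H}.

At $Rz$ we have $W/(FG)=\lambda_F-\lambda_G=O(R)$. Taking logarithms of the moduli and dividing by $R^2$ gives $H(z)\ge0$. Finally, $\log|F|$ and $\log|G|$ vary by $O(R)$ on $D(Rz,\rho)$ and agree at a node of this disk, so $u_F(z)=u_G(z)$. Subharmonic functions that agree almost everywhere are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
For $0<\nu<1$ with $\nu\ne1/2$, uniqueness follows from \eqref{eq:fock} and Lemma~\ref{lem:pair}.

For $\nu=1$, the Fock functions $U=e^{\pi z/b}$ and $V=1$ are real on $\Gamma$, so uniqueness fails by \eqref{eq:pair}.

For $\nu>1$, the nonzero nodes have convergence exponent $2/\nu<2$. Their canonical product $P$ has order $2/\nu$ by Borel's theorem \cite[Theorem~2.6.5]{Boas}. Thus $zP(z)$ is a nonzero Fock function with the same modulus on $\Gamma$ as the zero function.
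\end{proof}

\begin{remark}
The first assertion of Lemma~\ref{lem:pair} needs just one point $z$, which can be chosen in any open angle with vertex at the origin. Hence, if $0<\nu<1$ and either $\nu\ne1/2$ or $a^2/b^2\notin\mathbb Q$, the moduli at the nodes in any such angle determine an entire function of finite quadratic type up to a unimodular factor. This contains the first-quadrant result \cite[Lemma~5.2]{CLS}.
\end{remark}

\section{Square-root lattices}\label{sec:root}

In this section we prove Theorem~\ref{thm:root}. A dilation will reduce the case $\kappa\le1$ to $\kappa=1$. In the next two lemmas, therefore,
\[
 \Gamma=\sqrt p\,\bbZ^{1/2}+i\sqrt q\,\bbZ^{1/2},
\]
where $p$ and $q$ are coprime positive integers.

\begin{lemma}\label{lem:growth}
Suppose that $F\not\sim G$ are entire, that $|F(z)|+|G(z)|\le Ce^{\pi|z|^2/2}$, and that $|F|=|G|$ on $\Gamma$. Then, for every $\varepsilon>0$,
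\begin{equation}\label{eq:growth}
 |F(z)|+|G(z)|\le C_\varepsilon\exp\Bigl(\frac\pi2|\Im z^2|+\varepsilon|z|^2\Bigr),
 \qquad z\in\bbC.
\end{equation}
\end{lemma}

\begin{proof}
Take any sequence $R\to\infty$ and pass to a subsequence as in Lemma~\ref{lem:pair}. Put $u=2u_F=2u_G$, so that $u\le\pi|z|^2$ and $H=u-u_W$. It suffices to prove that
\begin{equation}\label{eq:u}
 u(z)\le\pi|\Im z^2|,\qquad z\in\bbC.
\end{equation}
Indeed, if \eqref{eq:growth} fails, then for $f=F$ or $f=G$ there are $R\to\infty$ and unit vectors $\omega_R\to\omega$ with $R^{-2}\log|f(R\omega_R)|\ge\frac\pi2|\Im\omega_R^2|+\varepsilon$. For this sequence, \eqref{eq:hartogs} contradicts \eqref{eq:u} at $\omega$.

\textit{Step 1.} On the angle $\Omega=\{|\arg z|<\pi/4\}$, use the conformal coordinate $\zeta=z^2=\xi+i\eta$, which ranges over the half-plane $\xi>0$. In this coordinate $u$ and $u_W$ remain subharmonic, $H$ remains in $W^{1,1}_{\mathrm{loc}}$, and $H_\xi-iH_\eta=\partial H(z)/z$. By \eqref{eq:H}, $H_\xi=0$ and $|H_\eta|\ge\pi$ almost everywhere. Hence $H=\gamma(\eta)$ almost everywhere, where $\gamma$ is locally absolutely continuous on $\bbR$ and
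\[
 \gamma\ge0,\qquad|\gamma'|\ge\pi\quad\text{almost everywhere}.
\]

We claim that $\gamma(0)=0$. Both $v=u$ and $v=u_W$ satisfy $v(0)=0$ and $v\le C|z|^2$. The submean inequality in the $z$-plane gives
\[
 \int_{D(0,r)}|v|\,\rmd A\le2\int_{D(0,r)}\max\{v,0\}\,\rmd A=O(r^4).
\]
So the mean of $\gamma(\Im z^2)$ over $\Omega\cap D(0,r)$ tends to zero with $r$, which proves the claim.

\textit{Step 2.} In the $\zeta$-plane we have, in the sense of distributions,
\begin{equation}\label{eq:laplace}
 \rmd\xi\otimes\gamma''=\Delta H=\Delta u-\Delta u_W,
\end{equation}
where $\Delta u$ and $\Delta u_W$ are nonnegative Radon measures. Testing against products of a fixed function of $\xi$ and an arbitrary function of $\eta$ shows that $\gamma''$ is locally a finite signed measure. Thus $\gamma'$ has a representative of locally bounded variation, and its one-sided limits at $0$ exist and have modulus at least $\pi$. Since $\gamma\ge0=\gamma(0)$, it follows that
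\[
 \gamma'(0+)\ge\pi,\qquad\gamma'(0-)\le-\pi.
\]
So $\gamma''$ has an atom of mass at least $2\pi$ at $0$. Restricting \eqref{eq:laplace} to the half-line $\eta=0$, and using $\Delta u\ge0$ elsewhere, we get
\[
 \Delta u\ge2\pi\,\rmd\xi\otimes\delta_0=\Delta(\pi|\eta|).
\]
Therefore $u-\pi|\eta|$ agrees almost everywhere with a subharmonic function on $\xi>0$. This function is at most $\pi(|\zeta|-|\eta|)$, so it is nonpositive by Lemma~\ref{lem:PL}(i).

This proves \eqref{eq:u} almost everywhere in $\Omega$. The same argument applies in $-\Omega$ with $\zeta=z^2$, and in $\pm i\Omega$ with $\zeta=-z^2$. Hence \eqref{eq:u} holds almost everywhere in $\bbC$, and so everywhere.
\end{proof}

\begin{lemma}\label{lem:critical}
If the entire functions $F,G$ satisfy \eqref{eq:fock} and $|F|=|G|$ on $\Gamma$, then $F\sim G$.
\end{lemma}

\begin{proof}
Suppose that $F\not\sim G$, so that \eqref{eq:growth} holds. Write $F^*(w)=\overline{F(\bar w)}$, and define an entire function of $(x,y)\in\bbC^2$ by
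\[
 \Phi(x,y)=F(x+iy)F^*(x-iy)-G(x+iy)G^*(x-iy).
\]
For real $x,y$ it equals $|F(x+iy)|^2-|G(x+iy)|^2$. We will show that $\Phi\equiv0$. This gives $|F|=|G|$ on $\bbC$, and then $F\sim G$ by the open mapping theorem, a contradiction.

Separating even and odd powers, write
\[
 \Phi(x,y)=\sum_{j,l\in\{0,1\}}x^jy^l\,\Psi_{jl}(x^2,y^2)
\]
with $\Psi_{jl}$ entire. Each summand is an average of the four functions $\Phi(\pm x,\pm y)$, taken with suitable signs. Let $\Psi$ be one of the $\Psi_{jl}$. Then $\Psi(pm,qn)=0$ for all integers $m,n\ge1$, and
\begin{equation}\label{eq:parity}
 |\Psi(x^2,y^2)|\le\max|\Phi(\pm x,\pm y)|,\qquad|x|,|y|\ge1.
\end{equation}
Since $|x+iy|^2+|x-iy|^2=2|x|^2+2|y|^2$, we see from \eqref{eq:fock} that
\begin{equation}\label{eq:Psi}
 \Psi(X,Y)=o\bigl(e^{\pi(|X|+|Y|)}\bigr)
 \qquad\text{as }|X|+|Y|\to\infty\text{ with }|X|,|Y|\ge1.
\end{equation}

Fix $d\in\bbZ$. Since $p$ and $q$ are coprime, there are integers $m,n\ge1$ with $pm-qn=d$. The entire function
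\[
 f(t)=\Psi(pm+pqt,\,qn+pqt)
\]
vanishes at $t=0,1,2,\ldots$, and it has exponential type by \eqref{eq:Psi}. Let $t$ be purely imaginary with $|t|$ large, and choose $x,y$ with $x^2=pm+pqt$ and $y^2=qn+pqt$. Then $xy=\pm pqt+O(1)$, so each of the four numbers $w=\pm x\pm iy$ satisfies
\[
 w^2=d\pm2ixy=\pm2ipqt+O(1).
\]
Hence $\Im w^2=O(1)$ and $|w|^2=2pq|t|+O(1)$. By \eqref{eq:parity} and \eqref{eq:growth} with $\varepsilon=1/(4pq)$, we get $f(t)=O(e^{|t|})$ on the imaginary axis. Proposition~\ref{prop:carlson} gives $f\equiv0$. Thus
\[
 \Psi(Y+d,Y)=0,\qquad Y\in\bbC,\ d\in\bbZ.
\]

Now fix $Y$ with $|Y|\ge1$. The entire function $\zeta\mapsto\Psi(Y+\zeta,Y)$ vanishes on $\bbZ$ and is $o(e^{\pi|\zeta|})$ by \eqref{eq:Psi}. By Lemma~\ref{lem:PL}(ii) it is zero. So each $\Psi_{jl}$ vanishes identically, and $\Phi\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:root}]
If $a^2/b^2$ is irrational, uniqueness follows from \eqref{eq:fock} and Lemma~\ref{lem:pair}. Assume now that \eqref{eq:kappa} holds.

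Let $\kappa\le1$, and let $F,G\in F^2(\bbC)$ have equal moduli on $a\bbZ^{1/2}+ib\bbZ^{1/2}$. Then $F(\sqrt\kappa z)$ and $G(\sqrt\kappa z)$ satisfy the hypotheses of Lemma~\ref{lem:critical}, so $F\sim G$.

Let $\kappa>1$. The functions $U=e^{i\pi z^2/(2\kappa)}$ and $V=1/U$ are linearly independent and belong to $F^2(\bbC)$. At a node $z=\pm a\sqrt m\pm ib\sqrt n$,
\[
 U(z)\overline{V(z)}=e^{i\pi\Re(z^2)/\kappa}=(-1)^{pm-qn}\in\bbR.
\]
By \eqref{eq:pair}, uniqueness fails.
\end{proof}

\end{document}
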